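# Online Unrelated Machine Load Balancing with Mispredicted Processing Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Xian (2021) showed that two predicted numbers per machine suffice for near-optimal online fractional load balancing on $m$ unrelated machines. We ask what is possible when the prediction comes from a forecast whose processing times are correct only up to a fixed factor $\mu>1$.

First, we show that their scheme, and every other memoryless rule, can lose a factor of $2^{\Omega(\sqrt{\log m})}$ when a single machine speed is mispredicted. This is tight for the maximum load. Second, we determine the optimal competitive ratio for fractional makespan among all online algorithms that know the forecast. It is
$$2^{2^{\Theta(\log^* m)}}.$$
Thus no prediction achieves a constant ratio under even a $1\%$ error, although the loss grows more slowly than every iterated logarithm. Finally, we give a polynomial-time $O(\log\log m)$-competitive algorithm for the maximum load.

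## 1. Introduction

Without predictions, online load balancing has competitive ratio $\Theta(\log m)$ (Azar et al., 1995; Aspnes et al., 1997). For restricted assignment, Lattanzi et al. (2020) obtain a near-optimal fractional solution by splitting each job among its permissible machines in proportion to predicted weights $w$. This rule never reads the job sizes, so small errors in them are harmless.

Li and Xian (2021) handle unrelated machines by adding a dual vector $\beta$. Their solution $x^{(\beta,w)}$ splits job $j$ only among the machines that nearly minimize $\beta_ip_{i,j}$. It therefore depends on fine comparisons between processing times. This raises a question that does not arise for restricted assignment: *does any prediction for unrelated machines survive small errors in the processing times from which it was computed?*

### 1.1. Problem Definition and Notations

Let $M$ be the set of $m$ machines. A job is a vector $p\in(0,\infty]^M$ whose smallest entry $p_{\min}$ is finite. For a fractional assignment $x$ of an instance $\mathbf P$, let
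$$\mathrm{load}(x)=\max_{i}\sum_j p_{i,j}x_{i,j},\qquad \mathrm{mspn}(x)=\max\Big\{\mathrm{load}(x),\ \max_{x_{i,j}>0}p_{i,j}\Big\}.$$
The second quantity is the fractional makespan used by Li and Xian, which is what online rounding needs to be small. The two agree on integral assignments. Their minimum values are denoted by $T_{\rm LP}(\mathbf P)$ and $T(\mathbf P)$, respectively.

Two jobs $p,p'$ are *$\mu$-close* if $p/\mu\le p'\le\mu p$ entrywise. An instance $\mathbf P$ is a *$\mu$-perturbation* of a *forecast* $\hat{\mathbf P}$ if some bijection maps each job of $\mathbf P$ to a $\mu$-close job of $\hat{\mathbf P}$, called its *origin*.

The algorithm knows $\hat{\mathbf P}$ and $\mu$, so it can compute any prediction it likes from the forecast. The jobs of $\mathbf P$ then arrive in arbitrary order and must be assigned irrevocably. As when weight and dual vectors are applied, an arriving job reveals only its processing times. It does not reveal its origin.

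Logarithms are in base $2$, and $\mu>1$ is a fixed constant.

### 1.2. Known Results

Earlier robustness results concern other kinds of error.

- Lattanzi et al. (2020) and Cohen and Panigrahi (2023) allow multiplicative errors in the predicted weights.
- Li and Xian (2021) bound the ratio by the quality of $(\beta,w)$ on the real instance, but do not relate this quality to the accuracy of a forecast.
- Lavastida et al. (2021) allow changes to the instance, for restricted assignment only.
- Eliáš et al. (2024) treat unrelated machines with errors in the frequencies of exactly predicted job types. Their error parameter is maximal as soon as one job has an unpredicted vector of processing times.

Entrywise errors with known job identities appear in mechanism design (Balkanski et al., 2022). If identities were known in our problem, following the forecast's optimum would be $\mu^2$-competitive. To our knowledge, the best previous bound without them is $O(\log m)$, obtained by ignoring the forecast, and no super-constant lower bound was known.

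### 1.3. Our Results

**Theorem 1.1.** *Fix $\mu>1$.*

*(a) A deterministic online algorithm achieves $\mathrm{mspn}(x)\le 2^{2^{O(\log^*m)}}\,T(\mathbf P)$ for every forecast and every $\mu$-perturbation $\mathbf P$ of it.*

*(b) There is a forecast and a distribution over its $\mu$-perturbations, each having an integral schedule of makespan at most $\mu$, on which every randomized online algorithm has $\mathbb E[\mathrm{mspn}(x)]\ge\mu^{2^{(1-o(1))\log^*m}}$.*

Li and Xian round any fractional solution online, losing a factor of $O(\frac{\log\log m}{\log\log\log m})$ in $\mathrm{mspn}$ with high probability. Hence (a) gives a randomized integral algorithm with ratio $o(\log\log m)$. Part (b) applies to integral algorithms as stated.

A *memoryless rule* is a map, chosen after seeing the forecast, from a job vector to a distribution over machines. The solution $x^{(\beta,w)}$ is an example. Such rules do much worse than ignoring the forecast.

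**Theorem 1.2.** *The optimal ratio of memoryless rules for $\mathrm{load}$ is $2^{\Theta(\sqrt{\log m})}$. The lower bound also holds for $\mathrm{mspn}$, and it only needs one machine to be $\mu$ times faster than predicted.*

The algorithm of Theorem 1.1(a) solves a very large linear program. The next one is efficient.

**Theorem 1.3.** *A deterministic polynomial-time online algorithm achieves $\mathrm{load}(x)\le O(\mu^4\log\log m)\,T_{\rm LP}(\mathbf P)$.*

We do not determine the constant in the top exponent of Theorem 1.1. We also leave open whether a constant ratio is possible for $\mathrm{load}$ alone.

### 1.4. Techniques and Organization

Section 2 reduces the problem to an assignment game on a graph, in which both distances and capacities are augmented. Capacity augmentation has been studied for online transportation (Kalyanasundaram and Pruhs, 2000) and online bottleneck matching (Anthony and Chung, 2014).

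Section 3 solves the game through its dual. Neighboring vertices must nearly agree on the times at which they are charged. This resembles the interior point problem from differential privacy. Lemma 3.5 adapts the recursion of Beimel et al. (2013) and Bun et al. (2015), and Lemma 4.1 adapts the common-prefix reduction of Bun et al. The main new step is Lemmas 3.3 and 3.4, which allow this idea to work on a tree of possible futures.

Section 4 proves the lower bound, combining Lemma 4.1 with a halving adversary in the style of Azar et al. (1995). Section 5 treats memoryless rules. Lemma 3.5 and Theorem 1.3 are proved in Appendix A.

## 2. Reduction to an Assignment Game

Let $G$ be a finite graph on $V$ with distance $d$, and write $u\sim v$ if $d(u,v)\le1$. Each vertex has a capacity $\nu(u)\in\mathbb Z_{\ge0}$, and $N=\sum_u\nu(u)\geq 2$. Unit requests arrive at vertices.

A request sequence is *feasible* if it can be assigned fractionally within distance $1$ so that each $u$ receives at most $\nu(u)$. An *$(r,F)$-strategy* assigns every feasible sequence online and fractionally, within distance $r$, so that each $u$ receives at most $F\nu(u)$.

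**Theorem 2.1.** *There is always an $(r,F)$-strategy with $r\le2^{O(\log^*N)}$ and $\log F\le2^{O(\log^*N)}$.*

*Proof of Theorem 1.1(a).* Scale so that $T(\hat{\mathbf P})=1$, and let $\hat x$ be optimal for $\hat{\mathbf P}$. Whenever part of a job $\hat p$ is on a machine with $\hat p_i>m\hat p_{\min}$, move it to a fastest machine. This adds at most $1$ to each load. So $\mathrm{load}(\hat x)\le2$, and $\hat x$ only uses entries with $\hat p_i\le\min\{1,m\hat p_{\min}\}$.

The *type* $q$ of a job $p$ has coordinates
$$q_0=\max\{-m,\lfloor\log p_{\min}\rfloor\},\qquad q_i=\min\{m,\lfloor\log(p_i/p_{\min})\rfloor\}\quad(i\in M).$$
Let $V$ be the set of types of vectors with $p_{\min}\le\mu$. Join two types if they differ by at most $\Delta=\lceil2\log\mu\rceil$ in every coordinate. The types of a job and its origin are then within distance $1$.

Let $\tau=1/|V|$, let $a_q$ be the sum of $\hat p_{\min}$ over forecast jobs of type $q$, and set $\nu(q)=\lceil a_q/\tau\rceil+1$. Since $\sum_qa_q\le m$, we have $N\le(m+2)|V|$, so $\log^*N\le\log^*m+O(1)$.

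Define a distribution $\psi_q$ over machines as a mixture. Each forecast job $\hat p$ of type $q$ contributes its assignment in $\hat x$ with weight $\hat p_{\min}/(\tau\nu(q))$. The remaining weight, at most $2/\nu(q)$, goes to a machine with $q_i=0$. For every machine $i$,
$$\sum_q\tau\nu(q)\psi_{q,i}2^{q_i}\le4,\qquad\text{and}\qquad \psi_{q,i}>0\ \Rightarrow\ q_i\le\log m,\ \ q_0+q_i\le\log\mu. \tag{1}$$

For each type $q$, lay the arriving jobs of that type end to end, giving job $p$ length $p_{\min}/\mu$. Cut this line into chunks of length $\tau$, and issue a request at $q$ when a chunk is first touched. The request sequence is feasible: send the part occupied by each job to the type of its origin, and the empty part of the last chunk to $q$.

We run an $(r,F)$-strategy on the requests. The part of a job lying in a chunk follows that chunk to types $q'$, and then follows $\psi_{q'}$ to machines.

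We may assume $m$ is large enough that $r\Delta+\log m<m$. Suppose a job $p$ reaches machine $i$ through $q'$. By (1), coordinate $i$ of its type is smaller than $m$. Therefore
$$p_i\le p_{\min}2^{q'_i+r\Delta+1}\le 2^{q'_0+q'_i+2r\Delta+2}\le4\mu\cdot4^{r\Delta}.$$
The total $p_{\min}$-weight passing through $q'$ is at most $F\nu(q')\mu\tau$. By (1), every load is at most $8\mu F2^{r\Delta}$. As $T(\mathbf P)\ge1/\mu$, the ratio is at most $8\mu^2F4^{r\Delta}=2^{2^{O(\log^*m)}}$. □

## 3. A Strategy for the Assignment Game

This section proves Theorem 2.1. Let $N_0=N+1$ and $N_{\ell+1}=\lfloor\log N_\ell\rfloor+1$. Let $k=O(\log^*N)$ be the first index with $N_k\le2$. Set
$$e_\ell=2^{\ell+1}-2,\qquad L=e_k,\qquad S=L^2,\qquad R=S+2,\qquad \rho_\ell=3^{k-\ell}.$$

### 3.1. The Dual Problem

The feasible sequences form a tree under the prefix order $\preceq$. Its root is $\varnothing$ and its depth is at most $N$. In this section $x,y,z$ denote nodes, $v_x$ is the last request of $x$, and "below $x$" includes $x$ itself.

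A *flow* is a positive function $f$ on nodes such that $f(x)$ is at least the sum of $f$ over the children of $x$. For an antichain $Z$ below $x$, we have $f(Z):=\sum_{z\in Z}f(z)\le f(x)$. A minimum of flows is a flow.

A strategy chooses a distribution at each node, subject to one capacity constraint for each vertex $u$ and leaf $z$. Give that constraint a multiplier $\beta_u(z)\geq 0$, and let $\beta_u(x)$ be the sum over the leaves below $x$. By the minimax theorem, an $(r,F)$-strategy exists if all multipliers satisfy
$$\sum_{x\ne\varnothing}\ \min_{d(u,v_x)\le r}\beta_u(x)\le F\sum_u\nu(u)\beta_u(\varnothing). \tag{2}$$
By continuity we may take the multipliers to be positive. We will choose $r$ as a multiple of $\rho_0$. For $0\le s\le r/\rho_0$, define the flows
$$f_v^s=\min\{\beta_u:d(u,v)\le r-s\rho_0\}.$$
They satisfy $f_v^s\le\beta_v$ and
$$f_v^s\le f_u^{s+1}\qquad\text{whenever }d(u,v)\le\rho_0. \tag{3}$$

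**Lemma 3.1.** *Inequality (2) holds if there are charges $\gamma_v(y)\ge0$ such that, for all $v,x,u$,*
$$\sum_{y\succeq x}\gamma_v(y)\ge f_v^0(x),\qquad \sum_y\max_{v\sim u}\gamma_v(y)\le F\beta_u(\varnothing).$$

*Proof.* The left side of (2) is at most $\sum_y\sum_{\varnothing\ne x\preceq y}\gamma_{v_x}(y)$. Since the sequence $y$ is feasible, the inner sum is at most $\sum_u\nu(u)\max_{v\sim u}\gamma_v(y)$. □

The main lemma provides charges that leave an error of order $1/B$, at a cost polylogarithmic in $B$.

**Lemma 3.2.** *There is a number $E$ with $4\le E\le2^{O(k)}$ such that the following holds. For any flows $(f_v^s)_{v\in V,\,0\le s\le R}$ satisfying (3) and any $B\ge4$, there are charges with*
$$\sum_{y\succeq x}\gamma_v(y)\ge f_v^0(x)-\frac{2^E}{B}f_v^R(x),\qquad \sum_y\max_{v\sim u}\gamma_v(y)\le(\log B)^Ef_u^R(\varnothing)$$
*for all $v,x,u$.*

*Proof of Theorem 2.1.* Let $b_0=4E^2$, $\theta_0=1$, and
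$$b_{j+1}=2^{b_j/E-1},\qquad \theta_{j+1}=\theta_j2^{E-b_j}.$$
By induction, $b_{j+1}\ge2^{\sqrt{b_j}}\ge b_j$ and $\theta_{j+1}b_{j+1}^E\le1$. Also $b_{j+2}\ge2^{b_j}$ for $j\ge1$. Hence $\theta_J\le1/(N+1)$ for some $J=O(\log^*N)$.

Set $r=\rho_0(JR+1)$. For $0\le j<J$, apply Lemma 3.2 to the flows $(f_v^{jR+s})_{0\le s\le R}$ with $B=2^{b_j}$, and call the resulting charges $\gamma^{(j)}$. Define
$$\gamma_v=\sum_{j<J}\theta_j\gamma_v^{(j)}+\theta_Jf_v^{JR}.$$
The $j$-th term puts at least $\theta_jf_v^{jR}(x)-\theta_{j+1}f_v^{(j+1)R}(x)$ below $x$. The first condition of Lemma 3.1 follows by telescoping.

In the second condition, the last term costs at most $\theta_J\sum_y\beta_u(y)\le\beta_u(\varnothing)$. So the condition holds with $F=b_0^E+J$. Both $r$ and $\log F$ are $2^{O(\log^*N)}$. □

### 3.2. Good Segments

It remains to prove Lemma 3.2, so fix the flows and $B$. A *segment* $[y,z]$ is the tree path from $y$ to a node $z\succeq y$. We shall call certain segments good for $v$. We need a sizable part of $v$'s flow to pass through good segments, while a typical path contains few disjoint ones.

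The definition attaches labels to segments recursively. Labels of order $0$ are depths. Informally, $\sigma$ is a label of order $\ell+1$ if the labels of order $\ell$ span a range of $2^\sigma$, and at some point of the segment they could be predicted to within $O(2^\sigma)$.

Let $A_0(v,y,z)$ be the set of depths of the nodes in $[y,z]$. Given the sets $A_\ell$, let $\bar A_\ell(v,\rho;y,z)$ be the smallest integer interval that contains $A_\ell(v',y,z)$ for all $v'$ with $d(v,v')\le\rho$. For $\ell<k$, abbreviate
$$I_\ell(v,y,z)=\bar A_\ell(v,2\rho_{\ell+1};y,z),\qquad W_\sigma(a)=[a-2^{\sigma+2},\,a+2^{\sigma+2}].$$

- A node $y$ is *$s$-regular for $v$* if $f_v^R(y)\le Bf_v^s(y)$.
- An interval $W$ is *$\ell$-safe for $v$ at $y$* if, for some $s\le S-2$, the node $y$ is $s$-regular for $v$ and every antichain $Z\subseteq\{z\succeq y:I_\ell(v,y,z)\not\subseteq W\}$ has $f_v^{s+2}(Z)<f_v^s(y)/2$.
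- An integer $\sigma\ge0$ belongs to $A_{\ell+1}(v,y,z)$ if $2^\sigma\le|I_\ell(v,y,z)|$, and there are $y'\in[y,z]$ and $a\in A_\ell(v,y',z)$ such that $W_\sigma(a)$ is $\ell$-safe for $v$ at $y'$.

A superset of a safe interval is safe. By induction, $A_\ell\subseteq\{0,\dots,N_\ell-1\}$, and extending a segment at either end can only add labels. We call $[y,z]$ *good for $v$* if $A_k(v,y,z)\ne\emptyset$.

For the next lemma, fix $v$ and omit it from $f_v^s$. An *$e$-step from $(x,s)$* is an antichain $Z$ below $x$ with
$$f^{s+e}(Z)\ge2^{-e}f^s(x)-e\,f^R(x)/B.$$
Steps compose. If each $z\in Z$ is replaced by an $e'$-step from $(z,s+e)$, the result is an $(e+e')$-step from $(x,s)$, because $f^R(Z)\le f^R(x)$.

**Lemma 3.3.** *If $\ell\le k$ and $s+e_\ell\le S$, then for every $x$ there is an $e_\ell$-step $Z$ from $(x,s)$ with $A_\ell(v,x,z)\ne\emptyset$ for all $z\in Z$.*

*Proof.* For $\ell=0$ take $Z=\{x\}$. For $\ell+1$ we compose three steps, using $e_{\ell+1}=e_\ell+2+e_\ell$.

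First apply the induction hypothesis at $(x,s)$. For each resulting node $z_1$, choose $a\in A_\ell(v,x,z_1)$. Let $s'=s+e_\ell$.

Next we take a $2$-step from $(z_1,s')$. If $z_1$ is not $s'$-regular, the empty set is such a step. Otherwise, let $w\ge0$ be the least integer for which $[a-w,a+w]$ is $\ell$-safe for $v$ at $z_1$. It exists because an interval containing all labels is safe.

- If $w=0$, take $\{z_1\}$.
- If $w>0$, then $[a-w+1,a+w-1]$ is not safe. This gives an antichain of $f^{s'+2}$-value at least $f^{s'}(z_1)/2$, which we take. For each of its nodes $z_2$, the interval $I_\ell(v,z_1,z_2)$ contains a point at distance at least $w$ from $a$.

In both cases every node $z_2$ of the step has $|I_\ell(v,x,z_2)|>w$.

Finally apply the induction hypothesis at $(z_2,s'+2)$. Each resulting node $z_3$ has a label $a'\in A_\ell(v,z_2,z_3)\subseteq A_\ell(v,z_1,z_3)$. Let $D=|I_\ell(v,x,z_3)|$ and $\sigma=\lfloor\log D\rfloor$. Both $w$ and $|a-a'|$ are smaller than $D$, so $W_\sigma(a')\supseteq[a-w,a+w]$. Thus $W_\sigma(a')$ is safe at $z_1$, and $\sigma\in A_{\ell+1}(v,x,z_3)$. □

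### 3.3. Bounding the Number of Disjoint Good Segments

Fix a vertex $u$ and let $H=f_u^{R-1}$. The *walk* moves from a node $y$ to its child $z$ with probability $H(z)/H(y)$, and dies with the remaining probability. Started at $y$, it visits a node $z\succeq y$ with probability $H(z)/H(y)$. Let $Q=4S\ln(1+B)$.

**Lemma 3.4.** *Fix $\ell\le k$, an integer $\sigma$, and a starting node. In expectation, the maximum number of node-disjoint segments $[y,z]$ of the walk with $\sigma\in\bar A_\ell(u,\rho_\ell;y,z)$ is at most $(13Q)^\ell$.*

*Proof.* For $\ell=0$, all such segments contain the node of depth $\sigma$. Assume the lemma for $\ell$, and consider $\ell+1$ and $\sigma\ge0$.

**Phases.** A *certificate* at $y$ is a pair $(v,a)$ with $d(u,v)\le\rho_{\ell+1}$ such that $W_\sigma(a)$ is $\ell$-safe for $v$ at $y$. When the walk is outside a phase and is at a node $y^*$ that has a certificate, we fix one certificate $(v,a)$ and start a phase.

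The phase ends at the first node $z^*$ with $I_\ell(v,y^*,z^*)\not\subseteq W_\sigma(a)$, or when the walk dies. Safety and (3) imply $z^*\ne y^*$. The node $z^*$ is not part of the phase and may start the next one. Thus every node of the walk that has a certificate lies in a phase.

**The expected number of phases is at most $Q$.** The function $\varphi(h,g)=h\ln(1+Bg/h)$ is increasing in both arguments, concave and homogeneous. It is therefore superadditive. With $g_s=f_u^{s+1}\le H$, it follows that
$$\Phi(y)=\sum_{s=0}^{S-2}\varphi\big(H(y),g_s(y)\big)$$
is a flow. So $\Phi/H$, set to $0$ after death, is a supermartingale along the walk with values in $[0,Q/4]$.

Consider a phase starting at $y^*$. Let $s$ witness safety, and let $Z$ be the antichain of possible nodes $z^*$. By (3), safety and regularity,
$$g_s(Z)\le f_v^{s+2}(Z)<\tfrac12f_v^s(y^*)\le\tfrac12g_s(y^*),\qquad H(y^*)\le f_v^R(y^*)\le Bg_s(y^*).$$
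Put $t=Bg_s(y^*)/H(y^*)\ge1$. Superadditivity gives
$$\Phi(y^*)-\Phi(Z)\ge H(y^*)\ln\frac{1+t}{1+t/2}\ge\frac{H(y^*)}4.$$
The expected value of $\Phi/H$ at the end of the phase is $\Phi(Z)/H(y^*)$. Each phase therefore lowers the supermartingale by at least $1/4$ in expectation, which proves the bound.

**Counting segments.** Suppose $\sigma\in\bar A_{\ell+1}(u,\rho_{\ell+1};y,z)$. Some vertex $v_1$ within distance $\rho_{\ell+1}$ of $u$ has a label at most $\sigma$ on $[y,z]$. Hence there are $y_1\in[y,z]$ and $a_1\in A_\ell(v_1,y_1,z)$ such that $(v_1,a_1)$ is a certificate at $y_1$.

Some vertex within the same distance has a label at least $\sigma$. Since $\rho_\ell=3\rho_{\ell+1}$, the interval $\bar A_\ell(u,\rho_\ell;y,z)$ has at least $2^\sigma$ elements. It contains $a_1$, so it contains a multiple of $2^\sigma$ within distance $2^\sigma$ of $a_1$.

Assign the segment to the phase containing $y_1$, and let that phase have data $y^*,z^*,v,a$. In a disjoint family, at most two segments contain $y^*$ or $z^*$. Every other segment assigned to this phase lies inside it. For such a segment, $d(v,v_1)\le2\rho_{\ell+1}$ gives
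$$a_1\in I_\ell(v,y^*,z)\subseteq W_\sigma(a).$$
So $\bar A_\ell(u,\rho_\ell;y,z)$ contains a multiple of $2^\sigma$ within distance $5\cdot2^\sigma$ of $a$.

There are at most $11$ such multiples, and they are known when the phase starts. Apply the induction hypothesis to each of them, for the walk from $y^*$. The expected total is at most $Q\,(2+11(13Q)^\ell)\le(13Q)^{\ell+1}$. □

Since $\rho_k=1$ and $N_k\le2$, we obtain the following. From any starting node, the expected maximum number of disjoint segments of the walk that are good for some $v\sim u$ is at most
$$n^*:=2(13Q)^k. \tag{4}$$

### 3.4. Constructing the Charges

Two nondecreasing sequences $(t_0,\dots,t_L)$ and $(t'_0,\dots,t'_L)$ *interlace* if $t_{i-1}\le t'_i$ and $t'_{i-1}\le t_i$ for all $1\le i\le L$.

**Lemma 3.5.** *There is an integer-valued map $c$ on nondecreasing sequences $t\in\{0,\dots,N\}^{L+1}$ such that $t_0\le c(t)\le t_L$, and $c$ takes at most $2\cdot4^k$ values on any pairwise interlacing family.*

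*Proof of Lemma 3.2.* A *$v$-run* is a chain $y_0\preceq\dots\preceq y_L$ in which every segment $[y_{i-1},y_i]$ is good for $v$. Apply $c$ to its sequence of depths, and call the ancestor of $y_L$ at the resulting depth the *pick* of the run. Define
$$\gamma_v(y)=2^S\max_Z f_v^S(Z),$$
where $Z$ ranges over antichains consisting of last nodes of $v$-runs with pick $y$.

For the first inequality, apply Lemma 3.3 with $\ell=k$ a total of $L$ times. This gives an $S$-step from $(x,0)$ whose nodes are the last nodes of $v$-runs starting at $x$. All these runs have picks below $x$. Grouping the nodes by pick yields
$$\sum_{y\succeq x}\gamma_v(y)\ge f_v^0(x)-S2^Sf_v^R(x)/B.$$

For the second inequality, run the walk of $u$ from the root. Let $X$ be the number of distinct picks of $v$-runs that lie on the walk, over all $v\sim u$. For such $v$ we have $f_v^S\le H$. Hence $\gamma_v(y)$ is at most $2^SH(\varnothing)$ times the probability that $y$ is counted in $X$. Summing over $y$,
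$$\sum_y\max_{v\sim u}\gamma_v(y)\le2^SH(\varnothing)\,\mathbb E[X].$$

Going down the walk, mark a node if it ends a segment that is good for some $v\sim u$ and contains no earlier mark. Every segment of the walk that is good for some $v\sim u$ then contains a mark. The segment that causes a mark starts after the previous mark.

By (4), the expected number of marks is at most $n^*$. Given the walk up to any mark, the same bound holds for the later marks. Hence the expected number of tuples $z_1\preceq\dots\preceq z_L$ of marks is at most $(1+n^*)^L$.

Every run counted in $X$ has such a tuple with $z_i\in[y_{i-1},y_i]$. Runs that share a tuple have interlacing depth sequences. Lemma 3.5 therefore gives $\mathbb E[X]\le2\cdot4^k(1+n^*)^L$. Using $Q\le4S\log B$, the total cost is at most
$$2^{S+1}4^k(156\,S\log B)^{kL}\,f_u^R(\varnothing).$$
As $\log B\ge2$, both inequalities hold for some $E=2^{O(k)}$. □

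## 4. A Doubly Exponential Lower Bound in $\log^* m$

We first show that an analogue of Lemma 3.5 needs long sequences. We then turn the LP certificate of this fact into a scheduling instance. The parameters $k$ and $L$ are chosen afresh in this section.

### 4.1. Interior Points of Interlacing Sequences

Consider the nondecreasing sequences $a=(a_0,\dots,a_L)$ over $\{0,\dots,K-1\}$, and write $a\sim u$ if $a$ and $u$ interlace. A *selector* consists of numbers $\pi_t(a)\ge0$ with $\sum_{t=a_0}^{a_L}\pi_t(a)\ge1$ for all $a$. Let
$$\Gamma(K,L)=\min_\pi\max_u\sum_t\max_{a\sim u}\pi_t(a).$$

**Lemma 4.1.** $\Gamma(K,1)\ge K$ *and* $\Gamma(2^K,2L+1)\ge\Gamma(K,L)/2$.

*Proof.* Every sequence $(t,t)$ interlaces with $(0,K-1)$. This gives the first claim.

For the second, view $\{0,\dots,2^K-1\}$ as $K$-bit strings. For a string $w$, let $[l_e,r_e]$ be the interval of strings that share their first $e$ bits with $w$. Map $a$ to
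$$a^w=(l_{a_0},\dots,l_{a_L},r_{a_L},\dots,r_{a_0}).$$
The intervals are nested, so $a\sim u$ implies $a^w\sim u^w$.

Let $\pi'$ be an optimal selector for $(2^K,2L+1)$. By decreasing its values, we may assume that each $\pi'(a')$ is a probability distribution supported between the endpoints of $a'$. Draw $w$ uniformly and then $t$ from $\pi'(a^w)$. Let $\pi_e(a)$ be twice the probability that the longest common prefix of $t$ and $w$ has length $e$.

This length is always at least $a_0$. It exceeds $a_L$ with probability at most $1/2$, because $a^w$ depends only on the first $a_L$ bits of $w$. So $\pi$ is a selector. For every $u$,
$$\sum_e\max_{a\sim u}\pi_e(a)\le2\,\mathbb E_w\sum_t\max_{a\sim u}\pi'_t(a^w)\le2\,\Gamma(2^K,2L+1).\qquad\square$$

Let $L=2^{k+1}-1$. Start from $\lceil2^{k+1}\mu^L\rceil$ and exponentiate $k$ times to obtain $K$. By Lemma 4.1, $\Gamma(K,L)\ge2\mu^L$.

Call $a$ *alive at $t$* if $a_0\le t\le a_L$. Consider the following LP in nonnegative variables, where $g_{t,a,u}$ exists only when $a$ is alive at $t$ and $a\sim u$:
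$$\max\sum_a\delta_a\quad\text{s.t.}\quad \delta_a\le\sum_ug_{t,a,u}\ \ (a\text{ alive at }t),\qquad \sum_ag_{t,a,u}\le\nu_u\ \ (\forall t,u),\qquad \sum_u\nu_u\le1.$$
Its dual is the program defining $\Gamma(K,L)$. Its size is $K^{O(L)}$ and its coefficients lie in $\{0,\pm1\}$. Scaling a basic optimal solution gives integers $\delta_a,\nu_u$ with $1\le\sum_u\nu_u\le2^{K^{O(L)}}$ and two properties:

- **(i)** $\sum_a\delta_a\ge2\mu^L\sum_u\nu_u$.
- **(ii)** For each $t$, the demands $\delta_a$ of the sequences alive at $t$ can be assigned to interlacing sequences $u$ within the capacities $\nu_u$.

### 4.2. Proof of Theorem 1.1(b)

**The forecast.** Build a graph on the pairs $(a,\omega)$ with $\omega=(\omega_0,\dots,\omega_{K-1})\in\{0,1\}^K$. Join $(a,\omega)$ and $(u,\omega')$ if $a\sim u$ and $\omega,\omega'$ agree on all coordinates smaller than $\min\{a_L,u_L\}$. The vertices with second entry $\omega$ form *fiber* $\omega$.

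Place $2\nu_u$ machines at each vertex $(u,\omega)$. A job located at a vertex has processing time $\mu^d$ on a machine at distance $d$. Jobs at adjacent vertices are $\mu$-close. The forecast has one job for each machine, located at that machine's vertex.

**The arrivals.** Choose $\xi\in\{0,1\}^K$ uniformly. Let $C_t$ be the set of strings that agree with $\xi$ on the coordinates smaller than $t$. In round $t=0,\dots,K-1$, release $\delta_a$ jobs at $(a,\omega)$ for every $a$ with $a_0=t$ and every $\omega\in C_t$.

**Claim 4.2.** *The released jobs can be matched to distinct machines within distance $1$.*

*Proof.* Consider the jobs at $(a,\omega)$. If $\omega$ first differs from $\xi$ at a coordinate in $[a_0,a_L]$, serve them in fiber $\omega$. Otherwise $\omega$ agrees with $\xi$ through coordinate $a_L$. In that case serve them in the fiber obtained by flipping coordinate $a_L$.

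A fiber that first differs from $\xi$ at $t$ receives at most $2\delta_a$ jobs for each $a$ alive at $t$, and no others. Fiber $\xi$ receives none. By (ii), there is a fractional matching within distance $1$, and hence an integral one. □

Let the origin of each released job be the forecast job of its matched machine. After the last round, release the remaining forecast jobs unchanged. The result is a $\mu$-perturbation with an integral schedule of makespan at most $\mu$.

**The online cost.** Along a path of at most $L$ edges from $(a,\omega)$, every sequence visited has last entry at least $a_0$. This follows by applying the interlacing inequality once per edge. Such a path preserves the coordinates of $\omega$ smaller than $a_0$. So within distance $L$, a job of round $t$ can only reach fibers in $C_t$.

Let $q$ be the probability that the algorithm never assigns a positive fraction beyond distance $L$. Then $\mathbb E[\mathrm{mspn}]\ge(1-q)\mu^L$.

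Given the arrivals and decisions through round $t$, the string $\xi$ is uniform in $C_t$. If round $t$ stays within distance $L$, it therefore puts expected mass $\sum_{a:\,a_0=t}\delta_a$ in fiber $\xi$. Over all rounds, that fiber receives expected mass at least $q\sum_a\delta_a$.

The fiber has $2\sum_u\nu_u$ machines, and all processing times are at least $1$. By (i), $\mathbb E[\mathrm{mspn}]\ge q\mu^L$. Together, the two bounds give $\mathbb E[\mathrm{mspn}]\ge\mu^L/2$.

The construction uses at most $2^{K^{O(L)}}$ machines, and $\log^*$ of this number is $k+O(\log^*k)$. Given $m$, take the largest $k$ that fits and add machines on which no job can run. Then $k\ge(1-o(1))\log^*m$, and the theorem follows from $L=2^{k+1}-1$. □

## 5. Tight Bounds for Memoryless Rules

We now prove Theorem 1.2. The tension between accuracy and sensitivity is similar to the one studied for soft-max functions by Epasto et al. (2020).

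**Lower bound.** Let $h=\lfloor\frac12\sqrt{\log m/\log\mu}\rfloor$ and $g=\lceil\mu^h\rceil$. Consider a random job with independent entries, each equal to $\mu^\ell$ with probability proportional to $g^\ell$, for $0\le\ell\le h$. Let the forecast consist of $n\ge m\mu^h$ jobs with exactly these frequencies.

For large $m$, an entry equals $1$ with probability at least $1/(2g^h)\ge m^{-1/2}$. Hence $\mathbb E[p_{\min}]\le1+\mu^he^{-\sqrt m}\le2$. By symmetry, splitting each job evenly among its fastest machines gives $\mathrm{mspn}\le2n/m$. Speeding up a machine preserves this bound.

Fix a memoryless rule. If it puts at least half of the forecast's mass on entries equal to $\mu^h$, its load on the forecast is at least $n\mu^h/(2m)$.

Otherwise, some machine $i$ receives mass at least $n/(2m)$ from jobs with $p_i<\mu^h$. Make $i$ faster by a factor of $\mu$. Every vector of the forecast with $p_i<\mu^h$ now occurs $g$ times as often. So the load of $i$ is at least $gn/(2m)$.

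In both cases the ratio is at least $\mu^h/4=2^{\Omega(\sqrt{\log m})}$.

**Upper bound.** We use an exponentiated proportional allocation (Cohen and Panigrahi, 2023) with a small exponent. Let $\hat T=T_{\rm LP}(\hat{\mathbf P})$ and $\alpha=\sqrt{\log m}$. For $\beta>0$, define
$$g_j(\beta)=\Big(\sum_i(\beta_i\hat p_{i,j})^{-\alpha}\Big)^{-1/\alpha},\qquad z_{i,j}=\big(\beta_i\hat p_{i,j}/g_j(\beta)\big)^{-\alpha}.$$
Since $g_j\le\min_i\beta_i\hat p_{i,j}$, we have $\sum_jg_j\le\hat T\sum_i\beta_i$. The function $\sum_jg_j-2\hat T\sum_i\beta_i+\sum_i\ln\beta_i$ therefore attains its maximum. Differentiating at the maximizer gives
$$\sum_j\hat p_{i,j}z_{i,j}^{1+1/\alpha}<2\hat T\qquad\text{for every }i.$$
As $\sum_iz_{i,j}=1$, convexity gives $\sum_iz_{i,j}^{1+1/\alpha}\ge m^{-1/\alpha}$. So the rule that splits a job $p$ in proportion to $(\beta_ip_i)^{-\alpha-1}$ has load at most $2m^{1/\alpha}\hat T$ on the forecast.

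A $\mu$-perturbation changes each share by a factor of at most $\mu^{2\alpha+2}$. It changes the processing times and the optimum by factors of at most $\mu$. The ratio is at most $2m^{1/\alpha}\mu^{2\alpha+4}=2^{O(\sqrt{\log m})}$. □

## A. Omitted Proofs

### A.1. Proof of Lemma 3.5

For $j=0,\dots,k$, we construct a map on sequences $(t_0,\dots,t_{e_j})$ over $\{0,\dots,N_{k-j}-1\}$ that takes at most $2\cdot4^j$ values on pairwise interlacing families. For $j=0$, output $t_0$.

For $j>0$, write $e_j=2h$, so that $h-1=e_{j-1}$. Define
$$a_i=\lfloor\log(t_{h+i+1}-t_{h-i-1}+1)\rfloor,\qquad 0\le i\le h-1.$$
This is a nondecreasing sequence over $\{0,\dots,N_{k-j+1}-1\}$. If $t$ and $t'$ interlace, then $[t'_{h-i},t'_{h+i}]\subseteq[t_{h-i-1},t_{h+i+1}]$, and symmetrically. So the derived sequences $a$ and $a'$ interlace.

Let $\sigma\in[a_0,a_{h-1}]$ be the value of the previous map at $a$. The interval $[t_0,t_{2h}]$ has at least $2^\sigma$ integers. We output a multiple of $2^\sigma$ in this interval at distance less than $2^\sigma$ from $t_h$.

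Fix a pairwise interlacing family and a member $t^*$ that yields a given $\sigma$. Every member $t$ has $t_h\in[t^*_{h-1},t^*_{h+1}]$. This interval has fewer than $2^{\sigma+1}$ integers, since $a_0^*\le\sigma$. The outputs with this $\sigma$ thus lie in an interval of length less than $4\cdot2^\sigma$, so there are at most four of them. □

### A.2. Proof of Theorem 1.3

Let $\hat x$ have load $\hat T=T_{\rm LP}(\hat{\mathbf P})$. Set $\kappa=\lceil2\mu^2\rceil$ and $t=\lceil\log\log m\rceil$. Regard every forecast job as a bin, and let $\mathcal N(j)$ be the set of bins that are $\mu$-close to an arriving job $j$.

The job pours one unit continuously into the lowest bins of $\mathcal N(j)$. If they all reach level $\kappa t$ before it finishes, the job *overflows* and stops pouring. The part poured into a bin is scheduled as that forecast job is scheduled in $\hat x$. These parts contribute load at most $\mu\kappa t\hat T$.

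We bound the optimum of the overflowing jobs. Let $A_0$ be any set of them. For $0\le\ell<t$, let $A_{\ell+1}$ be the set of jobs that poured into a bin of $\mathcal N(A_\ell)$ above level $\kappa(t-\ell-1)$.

Jobs pour into their lowest bins, so by induction all bins of $\mathcal N(A_\ell)$ reach level $\kappa(t-\ell)$. Each job pours at most one unit, and distinct jobs have distinct origins. Therefore
$$|\mathcal N(A_{\ell+1})|\ge|A_{\ell+1}|\ge\kappa\,|\mathcal N(A_\ell)|.$$
Thus $|\mathcal N(A_t)|\ge\kappa^t|A_0|$, and each bin of $\mathcal N(A_t)$ is $\mu^{2t+1}$-close to a job of $A_0$.

By Hall's theorem, each overflowing job can be given its own $\kappa^t$ bins that are $\mu^{2t+1}$-close to it. Split it evenly among them and follow $\hat x$. This shows that the overflowing jobs have optimum load
$$T'\le\mu^{2t+1}\kappa^{-t}\hat T\le\mu\hat T/\log m.$$

We cut each unpoured remainder into $m^2$ equal pieces and give the pieces to the deterministic $O(\log m)$-competitive algorithm of Aspnes et al. (1997). Their integral optimum is at most $3T'$, for the following reason. Every overflowing job has $p_{\min}\le mT'$. Forbidding entries above $mp_{\min}$ at most doubles the optimum load, and it leaves pieces of size at most $T'$. Rounding increases the load by at most the largest size (Lenstra et al., 1990).

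The remainders thus add load $O(\mu\hat T)$. Since $T_{\rm LP}(\mathbf P)\ge\hat T/\mu$, the ratio is $O(\mu^4\log\log m)$. □
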